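# Sharp GMRES iteration counts for the APSS preconditioner for three-by-three singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslani and Salkuyeh (arXiv:2208.00814) analysed the semi-convergence of the alternating positive semi-definite splitting (APSS) method and used it as a preconditioner. We determine the worst-case number of GMRES steps with this preconditioner, up to absolute constants, as a function of its parameter $\alpha$. The system is assumed consistent, with a symmetric positive definite leading block and a symmetric positive semi-definite middle block. The off-diagonal blocks may have any rank, and the inner systems are solved exactly. From four spectral constants we form an explicit number $N(\alpha)$ such that $16N(\alpha)\ln(2/\varepsilon)$ steps reduce the split-preconditioned residual by a factor $\varepsilon$. If $N(\alpha)\ge2$, then $N(\alpha)\ln(1/\varepsilon)/100$ steps are necessary in the worst case. When the constant that couples the two parts of the splitting is positive, this gives a closed-form parameter that is worst-case optimal up to a constant factor. We also show that the preconditioner can be used in MINRES, with an upper bound of the same order. The results include the HSS preconditioner for two-by-two problems with a symmetric positive semi-definite leading block and a zero trailing block.

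## 1. Introduction

We consider the iterative solution of the block three-by-three saddle point system

$$
\mathcal A\mathbf x\equiv
\begin{pmatrix}A&B^T&0\\-B&D&-C^T\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}
=\begin{pmatrix}f\\g\\h\end{pmatrix}\equiv\mathbf b. \tag{1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $D\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, and the system is consistent. The matrices $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ are arbitrary, so $\mathcal A$ may be singular. Systems with $D=0$ occur in finite element methods for Maxwell and magnetohydrodynamic equations; see [1, 2]. We also allow $n=0$, in which case (1) is the usual two-by-two saddle point problem with leading block $D$. We write $S=D+BA^{-1}B^T$.

For the two-by-two problem, Benzi and Golub [3] derived a preconditioner from the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [4]. Benzi, Gander and Golub [5] showed on a model problem that GMRES and the stationary iteration favour different parameters. Simoncini and Benzi [6] bounded the eigenvalues of the preconditioned matrix, and Bai [7] characterized the semi-convergence of HSS.

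For three-by-three problems, Liang and Zhang [8] introduced an APSS method. Salkuyeh, Aslani and Liang [2] adapted it to (1) with $D=0$ and proved convergence in the nonsingular case. Aslani and Salkuyeh [1] treated rank-deficient $C$. They chose $\alpha$ by a Frobenius norm heuristic and observed small flexible GMRES iteration counts. Chen and Ren [9] proposed a modified preconditioner and studied its spectrum. Masoudi and Salkuyeh [10] gave convergence criteria for general splittings into two positive semi-definite matrices. As far as we know, the number of GMRES steps with the APSS preconditioner has not been bounded in this literature.

The closest quantitative results are those of Zhang and White [11, 12] on the ADMM preconditioner, for $D=0$ and full row rank $B$ and $C$. They obtained the sharp worst-case order $\operatorname{cond}(S)^{1/2}$ at a tuned parameter. For all parameters they obtained the order $\operatorname{cond}(S)^{2/3}$, assuming well-conditioned eigenvectors. Chen and Greif [13] gave field-of-values bounds for block preconditioners, under a smallness condition on the skew-symmetric part.

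In this work we find the worst-case order of the APSS-GMRES iteration count as a function of $\alpha$, with no assumption on ranks or eigenvectors. It depends on four numbers:

- a lower bound $a$ for the eigenvalues of $A$;
- a lower bound $c$ for the nonzero singular values of $C$;
- a lower bound $s$ for the nonzero eigenvalues of $S$ compressed to $\operatorname{null}(C)$;
- an upper bound $t$ for $S$ compressed to $\operatorname{range}(C^T)$.

For $t>0$, the parameter
$$\alpha_*=\min\{t,\sqrt{at},c\}$$
gives $O(N_*\ln(2/\varepsilon))$ steps, where
$$N_*^2=\frac ts+\frac t{\alpha_*}\Big(1+\sqrt{t/s}\Big).$$
If $N_*\ge2$, no choice of $\alpha$ improves this worst-case order, even a choice that depends on the matrix. MINRES attains the same upper bound with the same two solves per step. These counts refer to split preconditioning, exact inner solves and exact arithmetic.

Section 2 recalls the preconditioner and derives a normal form for it. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 treats the choice of $\alpha$ and block scaling, and Section 6 concludes.

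## 2. Review of the APSS preconditioner and a normal form

Write $\mathcal A=\mathcal A_1+\mathcal A_2$ and define $\mathcal J$ by

$$
\mathcal A_1=\begin{pmatrix}A&B^T&0\\-B&D&0\\0&0&0\end{pmatrix},\quad
\mathcal A_2=\begin{pmatrix}0&0&0\\0&0&-C^T\\0&C&0\end{pmatrix},\quad
\mathcal J=\begin{pmatrix}I&0&0\\0&-I&0\\0&0&I\end{pmatrix}.
$$

For $\alpha>0$, the APSS preconditioner is $\mathcal M_\alpha=(\alpha\mathcal I+\mathcal A_1)(\alpha\mathcal I+\mathcal A_2)$. The stationary method has the iteration matrix $\mathcal T_\alpha=\mathcal I-2\alpha\mathcal M_\alpha^{-1}\mathcal A$. For $D=0$ this is the method of [1, 2], and for $n=0$ it is that of [3].

We apply one factor on each side, either to $\mathcal A$ or to the symmetric matrix $\mathcal A\mathcal J$:

$$
\begin{aligned}
\mathcal X_\alpha&=\alpha(\alpha\mathcal I+\mathcal A_1)^{-1}\mathcal A(\alpha\mathcal I+\mathcal A_2)^{-1},\\
\mathcal Y_\alpha&=\alpha(\alpha\mathcal I+\mathcal A_1)^{-1}\mathcal A\mathcal J(\alpha\mathcal I+\mathcal A_2)^{-1}.
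\end{aligned}
$$

Put $\tilde{\mathbf b}=\alpha(\alpha\mathcal I+\mathcal A_1)^{-1}\mathbf b$. Then (1) is equivalent to $\mathcal X_\alpha\mathbf w=\tilde{\mathbf b}$ with $\mathbf x=(\alpha\mathcal I+\mathcal A_2)^{-1}\mathbf w$. It is also equivalent to $\mathcal Y_\alpha\mathbf w=\tilde{\mathbf b}$ with $\mathbf x=\mathcal J(\alpha\mathcal I+\mathcal A_2)^{-1}\mathbf w$. In both cases the residual is

$$\mathbf r^{(k)}=\alpha(\alpha\mathcal I+\mathcal A_1)^{-1}(\mathbf b-\mathcal A\mathbf x^{(k)}).$$

By *APSS-GMRES* we mean full GMRES applied to the first of these systems. All norms are Euclidean. If $\mathcal P_k$ denotes the real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$, then

$$\|\mathbf r^{(k)}\|=\min_{\varphi\in\mathcal P_k}\|\varphi(\mathcal X_\alpha)\mathbf r^{(0)}\|.$$

**Lemma 1.** *Let $\mathcal Z=\{0\}\times(\operatorname{null}(S)\cap\operatorname{null}(C))\times\operatorname{null}(C^T)$. Then $\operatorname{null}(\mathcal A)=\mathcal Z$ and $\operatorname{range}(\mathcal A)=\mathcal Z^\perp$. Both subspaces are invariant under $\mathcal A_1$, $\mathcal A_2$ and $\mathcal J$.*

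*Proof.* We have $\operatorname{null}(S)=\operatorname{null}(D)\cap\operatorname{null}(B^T)$. Hence $\mathcal A_1$, $\mathcal A_2$ and their transposes vanish on $\mathcal Z$. Also $\mathcal J\mathcal Z=\mathcal Z$, so the invariance follows.

If $\mathcal A\mathbf x=0$, then $x^TAx+y^TDy=0$, so $x=0$ and $Dy=0$. The three block rows now give $B^Ty=0$, $C^Tz=0$ and $Cy=0$. Finally, $\mathcal A^T=\mathcal J\mathcal A\mathcal J$ has the same null space. ∎

The next lemma replaces the two-factor preconditioner by a single shift of another matrix of the form (1).

**Lemma 2.** *Let $\Gamma=(I+\alpha^{-2}C^TC)^{1/2}$ and*

$$\widehat{\mathcal A}=\begin{pmatrix}A&B^T\Gamma&0\\-\Gamma B&\Gamma D\Gamma&-C^T\\0&C&0\end{pmatrix}.$$

*Then $\widehat{\mathcal A}$ has null space $\mathcal Z$ and range $\mathcal Z^\perp$. There is an orthogonal matrix $\mathcal O$, equal to the identity on $\mathcal Z$, such that*

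$$
\mathcal O^T\mathcal X_\alpha\mathcal O=(\alpha\mathcal I+\widehat{\mathcal A})^{-1}\widehat{\mathcal A},\qquad
\mathcal O^T\mathcal Y_\alpha\mathcal O=(\alpha\mathcal I+\widehat{\mathcal A})^{-1}\widehat{\mathcal A}\mathcal J. \tag{2}
$$

*In particular, $\mathcal Y_\alpha$ is symmetric.*

*Proof.* The first claim follows from Lemma 1, since $\Gamma$ is the identity on $\operatorname{null}(C)$. After dividing $\mathcal A$ by $\alpha$, we may assume $\alpha=1$. Put

$$\Delta=(\mathcal I-\mathcal A_2^2)^{1/2}=\operatorname{diag}\big(I,\Gamma,(I+CC^T)^{1/2}\big),\qquad \mathcal O=(\mathcal I+\mathcal A_2)\Delta^{-1}.$$

The matrix $\Delta$ commutes with $\mathcal A_2$ and $\mathcal J$. Since $\mathcal A_2$ is skew-symmetric, $\mathcal O$ is orthogonal.

We have $\widehat{\mathcal A}=\Delta\mathcal A_1\Delta+\mathcal A_2$, so $\mathcal F=\Delta^{-1}\widehat{\mathcal A}\Delta$ equals $\mathcal A_1(\mathcal I-\mathcal A_2^2)+\mathcal A_2$. The block pattern gives $\mathcal A_1\mathcal A_2\mathcal A_1=0$. Therefore

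$$\mathcal A=(\mathcal I+\mathcal A_1\mathcal A_2)\mathcal F,\qquad
\mathcal M_1=\mathcal I+\mathcal A_1\mathcal A_2+\mathcal A=(\mathcal I+\mathcal A_1\mathcal A_2)(\mathcal I+\mathcal F).$$

It follows that
$$\mathcal O^T\mathcal X_1\mathcal O=\Delta\mathcal M_1^{-1}\mathcal A\Delta^{-1}=(\mathcal I+\widehat{\mathcal A})^{-1}\widehat{\mathcal A}.$$
The second identity in (2) follows from $\mathcal Y_1=\mathcal X_1\mathcal O\mathcal J\mathcal O^T$. Its right-hand side is symmetric because $\widehat{\mathcal A}^T=\mathcal J\widehat{\mathcal A}\mathcal J$. ∎

**Remark 1.** The stationary method is semi-convergent if and only if $\operatorname{null}(S)$ contains no eigenvector of $C^TC$ with a nonzero eigenvalue; compare [7, 10].

Indeed, $\mathcal T_\alpha$ is similar to $(\alpha\mathcal I+\widehat{\mathcal A})^{-1}(\alpha\mathcal I-\widehat{\mathcal A})$. Semi-convergence thus fails exactly when $\widehat{\mathcal A}$ has an eigenvalue $i\theta$ with real $\theta\ne0$. Taking real parts in the quadratic form shows that a corresponding eigenvector has $x=0$ and $D\Gamma y=0$. The block rows then reduce to $z=Cy/(i\theta)$, $C^TCy=\theta^2y$ and $Sy=0$. Conversely, any such $y\neq0$ gives an eigenvector.

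Hence the full row rank of $B$, which is used in the proof of [1, Theorem 2], cannot be omitted from its statement. For example, semi-convergence fails for every $\alpha$ when $D=0$, $CB=0$ and $C\ne0$. The Krylov bounds below cover this case too.

## 3. The semi-convergence rate of the preconditioned Krylov methods

We first specify the class of problems and prove two lemmas. Let $P$ be the orthogonal projector onto $\operatorname{null}(C)$.

**Definition 1.** Let $0<a\le\infty$, $c>0$, $s>0$ and $t\ge0$. The class $\mathcal K(a,c,s,t)$ consists of the matrices (1), of any size, such that

1. the eigenvalues of $A$ are at least $a$, where $a=\infty$ means $n=0$;
2. the nonzero singular values of $C$ are at least $c$;
3. the nonzero eigenvalues of $PSP$ are at least $s$;
4. $\|(I-P)S(I-P)\|\le t$.

Every matrix (1) belongs to such a class. Conditions 2 and 3 are algebraic versions of the inf-sup conditions for twofold saddle point problems [14]. Define

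$$
p=\frac\alpha a+\frac t\alpha+\frac{\alpha t}{c^2},\qquad q=\frac\alpha s,\qquad \gamma=\frac\alpha c,
$$

$$
K_+=p+\gamma,\qquad K_-=q+\sqrt{pq}+\gamma,\qquad
N(\alpha)=\sqrt{(1+K_+)(1+K_-)}. \tag{3}
$$

Dividing $\mathcal A,a,c,s,t$ and $\alpha$ by a common positive number changes neither these quantities nor $\mathcal X_\alpha$ and $\mathcal Y_\alpha$. When $\alpha$ is fixed, we may therefore take $\alpha=1$ in proofs.

**Lemma 3.** *Let $\mathcal A\in\mathcal K(a,c,s,t)$, and let $\mathcal G$ be the inverse of $\widehat{\mathcal A}/\alpha$ on $\mathcal Z^\perp$. Then $\mathcal G+\mathcal G^T$ is positive semi-definite, and $\mathcal J\mathcal G$ is symmetric with spectrum in $[-K_-,K_+]$.*

*Proof.* The semi-definiteness and symmetry are inherited from $\widehat{\mathcal A}$. Let $\alpha=1$. Take a unit vector $\mathbf b=(f;g;h)\in\mathcal Z^\perp$, and put $(x;y;z)=\mathcal G\mathbf b$, $y_0=Py$ and $y_1=y-y_0$.

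Since $Cy_1=h$, we have
$$\|y_1\|\le\gamma\|h\|,\qquad\|\Gamma y_1\|^2\le(1+\gamma^2)\|h\|^2,\qquad \Gamma y_1\in\operatorname{range}(C^T).$$
Since $\mathcal G\mathbf b\perp\mathcal Z$, the vector $y_0$ is orthogonal to $\operatorname{null}(PSP)$. Hence $\|y_0\|^2\le q\,y_0^TSy_0$. Set

$$
E=\begin{pmatrix}A^{-1/2}B^T\\D^{1/2}\end{pmatrix},\qquad e=Ey_0,\qquad
d=\begin{pmatrix}A^{-1/2}f\\0\end{pmatrix}-E\Gamma y_1 .
$$

Then $E^TE=S$, so $\|y_0\|\le\sqrt q\,\|e\|$ and

$$\|d\|\le a^{-1/2}\|f\|+\sqrt{t(1+\gamma^2)}\,\|h\|\le\sqrt p\,\big(\|f\|^2+\|h\|^2\big)^{1/2}. \tag{4}$$

The first block row of $\widehat{\mathcal A}(x;y;z)=\mathbf b$ gives $d-e=(A^{1/2}x;-D^{1/2}\Gamma y)$. The second then reads $g=-\Gamma E^T(d-e)-C^Tz$. Testing it with $y_0$ and $y_1$, we obtain

$$g^Ty_0=-e^T(d-e),\qquad f^Tx+h^Tz=d^T(d-e)-g^Ty_1. \tag{5}$$

Consequently,

$$\mathbf b^T\mathcal J\mathcal G\mathbf b=f^Tx-g^Ty+h^Tz=\|d\|^2-\|e\|^2-2g^Ty_1 .$$

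Here $2|g^Ty_1|\le2\gamma\|g\|\|h\|\le\gamma$, so (4) gives the upper bound $K_+$.

The first identity in (5) implies $\|e\|\le\sqrt q\,\|g\|+\|d\|$. By (4) and $\|\mathbf b\|=1$,

$$\|e\|^2-\|d\|^2\le q\|g\|^2+2\sqrt q\,\|g\|\|d\|\le q+\sqrt{pq}.$$

This gives the lower bound $-K_-$. ∎

The next lemma turns these one-sided bounds into a polynomial estimate for a nonnormal matrix. Its second step adapts Beckermann's Faber polynomial argument [15], which uses the positive kernel of Delyon and Delyon [16], to a finite pole.

**Lemma 4.** *Let $G$ and $J$ be real matrices with $J=J^T=J^{-1}$. Suppose that $G+G^T$ is positive semi-definite and that $JG$ is symmetric with spectrum in $[-V,U]$, where $U,V\ge1$. Then for every $k\ge1$ there is $\varphi\in\mathcal P_k$ with*

$$\big\|\varphi\big((I+G)^{-1}\big)\big\|\le\frac1{\cosh\big(k/(16\sqrt{UV})\big)} .$$

*Proof.* Replacing $J$ by $-J$ if necessary, assume $V\le U$.

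**Step 1: the numerical range.** In an orthonormal basis in which $J=\operatorname{diag}(I,-I)$,

$$G=\begin{pmatrix}G_1&-F^T\\F&G_2\end{pmatrix},\qquad 0\preceq G_1\preceq UI,\quad 0\preceq G_2\preceq VI.$$

For a complex unit vector $u=(u_1;u_2)$, write $u^*Gu=\xi+i\eta$. Then $\xi=u_1^*G_1u_1+u_2^*G_2u_2\in[0,U]$ and $|\eta|\le2|u_2^*Fu_1|$. The Cauchy–Schwarz inequality for the semi-definite matrix $JG+VI$ gives

$$|u_2^*Fu_1|^2\le(V\|u_1\|^2+\xi)\,V\|u_2\|^2\le V^2/4+V\xi .$$

Thus the numerical range of $G$ lies in the convex set

$$\Omega=\{\xi+i\eta:\ 0\le\xi\le U,\ \ \eta^2\le V^2+4V\xi\}.$$

**Step 2: the polynomial.** Let $H$ be the Green function of the exterior of $\Omega$ with pole at infinity. Let $\Psi$ map this exterior conformally onto the exterior of the unit disc, with $\Psi(-1)=\infty$ and $\Psi(\infty)>1$. By the symmetry of Green functions, $\Psi(\infty)=e^{H(-1)}$. Separating the principal part at $-1$, write

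$$\Psi(\zeta)^k=\varphi_0\big((1+\zeta)^{-1}\big)+R_0(\zeta).$$

Here $\varphi_0$ is a polynomial of degree $k$ with $\varphi_0(0)=e^{kH(-1)}$, while $R_0$ is analytic outside $\Omega$ and vanishes at infinity. The coefficients of $\varphi_0$ are real, since $\Omega$ is symmetric about the real axis.

We may assume that the numerical range lies in the interior of $\Omega$. Otherwise we replace $G$ by $(1-\epsilon)G+\epsilon(U/2)I$ and let $\epsilon\to0$. If $\nu$ is the outer unit normal at $\zeta\in\partial\Omega$, then

$$Q(\zeta)=\frac1{2\pi}\Big[\nu(\zeta I-G)^{-1}+\bar\nu(\bar\zeta I-G^T)^{-1}\Big]$$

is congruent to a positive multiple of the Hermitian part of $\bar\nu(\zeta I-G)$. It is therefore positive semi-definite, by convexity. Cauchy's formula gives $\int_{\partial\Omega}Q\,|d\zeta|=2I$.

On $\partial\Omega$ we have $\overline{\Psi^k}=\Psi^{-k}$, and $\Psi^{-k}$ is analytic outside $\Omega$. Another use of Cauchy's formula yields

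$$\int_{\partial\Omega}\Psi^kQ\,|d\zeta|=\varphi_0\big((I+G)^{-1}\big)+e^{-kH(-1)}I .$$

The left-hand side has norm at most 2, because $|\Psi|=1$ on $\partial\Omega$. Hence

$$\varphi=\frac{\varphi_0+e^{-kH(-1)}}{2\cosh(kH(-1))}\in\mathcal P_k$$

satisfies $\|\varphi((I+G)^{-1})\|\le1/\cosh(kH(-1))$.

**Step 3: the Green function.** Put $R=4U$ and $b=4\sqrt{UV}\le R$, so that $b^2=4VR$. The filled ellipse with centre $R-V/4$ and semi-axes $R$ and $b$ is given by

$$\eta^2\le\frac{b^2}{R^2}\Big(\xi+\frac V4\Big)\Big(2R-\frac V4-\xi\Big).$$

It contains $\Omega$, since the last factor is at least $R$ for $\xi\le U$. Hence $H$ dominates the Green function of the ellipse. With $\beta=\sqrt{V/U}\le1$, this gives

$$
H\Big(-\frac{25V}4\Big)\ge\ln\frac{R+6V+\sqrt{(R+6V)^2-R^2+b^2}}{R+b}\ge\ln\frac{1+2\beta}{1+\beta}\ge\beta\ln\frac32 .
$$

The last inequality follows from concavity in $\beta$. The function $H$ is positive and harmonic in the left half-plane, so Harnack's inequality gives $H(-1)\ge H(-x)/x$ for $x\ge1$. Therefore

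$$H(-1)\ge\frac{4\ln(3/2)}{25\sqrt{UV}}\ge\frac1{16\sqrt{UV}}.\qquad∎$$

**Theorem 1.** *Let $\mathcal A\in\mathcal K(a,c,s,t)$ and $\alpha>0$. For every consistent right-hand side and every initial guess, APSS-GMRES does not break down before reaching a solution, and*

$$\|\mathbf r^{(k)}\|\le2\exp\Big(-\frac k{16N(\alpha)}\Big)\|\mathbf r^{(0)}\|. \tag{6}$$

*The solution reached is $\mathcal A^\dagger\mathbf b$ plus the orthogonal projection of $\mathbf x^{(0)}$ onto $\mathcal Z$.*

*With right preconditioning by $\mathcal M_\alpha$, the same bound holds for the true residual with the extra factor $1+\|\mathcal A_1\|/\alpha$. With left preconditioning, it holds for the preconditioned residual with the extra factor $1+\|C\|/\alpha$.*

*Proof.* By Lemma 1, both $\mathbf r^{(0)}$ and $\mathbf x^{(k)}-\mathbf x^{(0)}$ lie in $\mathcal Z^\perp$. By Lemma 2, the restriction of $\mathcal X_\alpha$ to this subspace is orthogonally similar to the nonsingular matrix $(\mathcal I+\mathcal G)^{-1}$. This excludes a premature breakdown and identifies the solution. Lemmas 3 and 4, with $U=1+K_+$ and $V=1+K_-$, give (6).

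The matrices $\alpha\mathcal A\mathcal M_\alpha^{-1}$ and $\alpha\mathcal M_\alpha^{-1}\mathcal A$ are similar to $\mathcal X_\alpha$ through $\alpha\mathcal I+\mathcal A_1$ and $\alpha\mathcal I+\mathcal A_2$, respectively. The condition number of $\alpha\mathcal I+\mathcal A_i$ is at most $1+\|\mathcal A_i\|/\alpha$, which proves the last two statements. ∎

Since $\mathcal Y_\alpha$ is symmetric, the long recurrences of GMRES can be avoided. A related symmetrization is used in the two-Lagrange-multiplier method of domain decomposition [17].

**Theorem 2.** *Under the assumptions of Theorem 1, MINRES applied to $\mathcal Y_\alpha\mathbf w=\tilde{\mathbf b}$ reaches the same solution of (1), and*

$$\|\mathbf r^{(k)}\|\le2\exp\Big(-\frac{\lfloor k/2\rfloor}{N(\alpha)}\Big)\|\mathbf r^{(0)}\|.$$

*Proof.* The iteration again takes place in $\mathcal Z^\perp$. There $\mathcal Y_\alpha$ is orthogonally similar to $(\mathcal I+\mathcal G)^{-1}\mathcal J$, which has norm at most 1 and inverse $\mathcal J+\mathcal J\mathcal G$. By Lemma 3, its eigenvalues lie in

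$$[-1,-\mu_-]\cup[\mu_+,1],\qquad\mu_\pm=(1+K_\pm)^{-1}.$$

We use the standard quadratic substitution. The function $\chi(\lambda)=(\lambda+\mu_-)(\lambda-\mu_+)$ maps these intervals into $[0,2]$, and $\chi(0)=-N^{-2}$ with $N=N(\alpha)$.

Let $T_j$ be the Chebyshev polynomial of degree $j=\lfloor k/2\rfloor$. Then $T_j(1-\chi)/T_j(1+N^{-2})$ belongs to $\mathcal P_k$. Since $\cosh(1/N)\le1+N^{-2}$, its modulus on the intervals is at most $1/\cosh(j/N)$. ∎

## 4. Sharpness of the GMRES estimate

The lower bound needs two lemmas. The first is a Bernstein–Walsh inequality for a set of three rays.

**Lemma 5.** *Let $u,v>0$ and $0\le\delta\le1/v$, and put*
$$\Sigma=[1/u,\infty)\cup\{\delta+i\eta:|\eta|\ge1/v\}.$$
*Then every $\varphi\in\mathcal P_k$ satisfies*

$$\sup_{\lambda\in\Sigma}\Big|\varphi\Big(\frac\lambda{1+\lambda}\Big)\Big|\ge\exp\Big(-\frac{8k}{\sqrt{\max\{u,v\}(1+v)}}\Big).$$

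*Proof.* The function
$$w(\lambda)=\frac{\lambda-\delta}{\sqrt{(\lambda-\delta)^2+v^{-2}}}$$
maps the complement of the two vertical rays conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. It maps $\mathbb R$ increasingly onto $(-1,1)$. With $w_0=w(1/u)$, the function $\zeta=\sqrt{(w_0-w)/(1+w)}$ therefore maps $\mathbb C\setminus\Sigma$ onto the right half-plane. Let $\zeta_0$ and $\zeta_1$ be the images of $0$ and $-1$, so that $0<\zeta_0<\zeta_1$.

The function
$$\varphi\Big(\frac\lambda{1+\lambda}\Big)\Big(\frac{\zeta_1-\zeta(\lambda)}{\zeta_1+\zeta(\lambda)}\Big)^k$$
is bounded and analytic off $\Sigma$. By the maximum principle at $\lambda=0$, the supremum in the lemma is at least $e^{-k\vartheta}$, where $\tanh(\vartheta/2)=\zeta_0/\zeta_1$. Equivalently,

$$\sinh^2\frac\vartheta2=\frac{w_0-w(0)}{1+w_0}\cdot\Big(\frac{1+w(0)}{1+w(-1)}-1\Big)^{-1}. \tag{7}$$

We have $w'\le v$ on $\mathbb R$, and $1+w_0\ge1+w(0)\ge1-1/\sqrt2>1/4$. The first factor in (7) is thus at most $\min\{1,4v/u\}\le4v/\max\{u,v\}$.

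For $\lambda\le\delta$ we have $(1+w(\lambda))^{-1}=\chi(v(\delta-\lambda))$, where $\chi(x)=1+x^2+x\sqrt{1+x^2}$. This function is convex on $[0,\infty)$, so
$$\chi(v\delta+v)-\chi(v\delta)\ge\chi(v)-1\ge v(1+v).$$
Also $\chi(v\delta)\le\chi(1)<4$. The second factor in (7) is therefore at most $4/(v(1+v))$. The claim follows from $\vartheta\le2\sinh(\vartheta/2)$. ∎

The second lemma is the minimax argument known for normal matrices [18], applied to direct sums. After reordering the unknowns, each class $\mathcal K(a,c,s,t)$ is closed under direct sums.

**Lemma 6.** *For $j=1,\dots,d$, let $\theta_j$ be a nonzero eigenvalue of the matrix $\mathcal X_\alpha$ of some problem (1). Suppose that $\max_j|\varphi(\theta_j)|\ge\varepsilon$ for all $\varphi\in\mathcal P_k$. Form the direct sum of two copies of each problem. Then, for some nonzero consistent right-hand side and $\mathbf x^{(0)}=0$, APSS-GMRES satisfies $\|\mathbf r^{(k)}\|\ge\varepsilon\|\mathbf r^{(0)}\|$. The same holds for the residual minimized under left or right preconditioning.*

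*Proof.* The sum $\sum_j\pi_j|\varphi(\theta_j)|^2$ is convex in $\varphi$ and linear in the probability vector $\pi$. By the minimax theorem, some $\pi$ makes it at least $\varepsilon^2$ for all $\varphi\in\mathcal P_k$.

Let $\mathbf v_j$ be a unit eigenvector for $\theta_j$, and take
$$\mathbf r^{(0)}=\bigoplus_j\sqrt{\pi_j}\,(\operatorname{Re}\mathbf v_j\oplus\operatorname{Im}\mathbf v_j).$$
This unit vector lies in $\mathcal Z^\perp$, so it comes from a consistent right-hand side. For real $\varphi$,
$$\|\varphi(\mathcal X_\alpha)\mathbf r^{(0)}\|^2=\sum_j\pi_j|\varphi(\theta_j)|^2 .$$
For one-sided preconditioning, use eigenvectors of $\alpha\mathcal M_\alpha^{-1}\mathcal A$ or $\alpha\mathcal A\mathcal M_\alpha^{-1}$ instead. ∎

**Theorem 3.** *Let $a,c,s,t$ and $\alpha$ satisfy $N(\alpha)\ge2$. For every $k\ge1$ there are $\mathcal A\in\mathcal K(a,c,s,t)$ and a consistent right-hand side such that APSS-GMRES with $\mathbf x^{(0)}=0$ satisfies*

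$$\|\mathbf r^{(k)}\|>\exp\Big(-\frac{100k}{N(\alpha)}\Big)\|\mathbf r^{(0)}\|.$$

*If $a<\infty$, one can take $D=0$. The same holds for left and for right preconditioning.*

*Proof.* Let $\alpha=1$ and $\tau=t(1+\gamma^2)$, so that $p=1/a+\tau$, $q=1/s$ and $\gamma=1/c$. We use a family of test problems of order at most four. Choose

$$s'\in\{0\}\cup[s,\infty),\qquad0\le t'\le t,\qquad c'\ge c,$$

and put $e=(\sqrt{s'};\sqrt{t'})$ and $C=(0\ \ c')$. The other blocks are as follows.

- If $a<\infty$, take $A=1/\mu$, $B=e/\sqrt\mu$ and $D=0$, with $0<\mu\le1/a$.
- If $a=\infty$, take $n=0$, $D=ee^T$ and $\mu=0$.

In both cases $S=ee^T$, and the problem belongs to the class.

Put $\gamma'=1/c'$ and $\tau'=t'(1+\gamma'^2)$. Every solution with $\operatorname{Re}\lambda>0$ of

$$1=\mu\lambda+\frac{s'}\lambda+\frac{\tau'\lambda}{1+\gamma'^2\lambda^2} \tag{8}$$

is an eigenvalue of $\widehat{\mathcal A}$. To check this, take

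$$x=-\sqrt\mu,\qquad y=(\lambda I+\lambda^{-1}C^TC)^{-1}\Gamma e,\qquad z=\lambda^{-1}Cy,$$

omitting $x$ when $n=0$. Equation (8) says that $e^T\Gamma y=1-\mu\lambda$, and the eigenvalue equations follow. For $t'=0$, the numbers $\pm ic'$ are eigenvalues as well.

Let $\Lambda$ be the closure of the set of nonzero eigenvalues of $\widehat{\mathcal A}$ over all test problems. If $a<\infty$, Hurwitz's theorem with $\mu\to0$ shows that $\Lambda$ also contains the solutions of (8) with $\mu=0$ and $\operatorname{Re}\lambda>0$.

Fix $\varphi\in\mathcal P_k$ and put $R(\lambda)=\varphi(\lambda/(1+\lambda))$. Call a set *controlled* if $|R|\le\sup_\Lambda|R|$ on it. Write $\psi(x)=\min\{x,\sqrt{qx}\}$. We find controlled rays from three choices of test problems.

**Case 1: the constants $s$ and $c$.** Taking $\mu=\tau'=0$ in (8) shows that $[1/q,\infty)$ is controlled. The eigenvalues $\pm ic'$ show that $\{i\eta:|\eta|\ge1/\gamma\}$ is controlled.

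**Case 2: the constant $a$, if finite.** Taking $s'=\tau'=0$ shows that $[a,\infty)$ is controlled. Next let $\mu=1/a$ and $\tau'=0$. Then $\lambda=a/2+i\eta$ solves (8) with $s'=|\lambda|^2/a$, which is admissible when $\eta^2\ge as$. Hence
$$\{a/2+i\eta:\ |\eta|\ge1/\psi(1/a)\}$$
is controlled.

**Case 3: the constant $t$, if $\tau\ge2\gamma$.** For $\mu=s'=0$ and $\gamma'=\gamma$, equation (8) reads $\lambda^{-1}+\gamma^2\lambda=\tau'$. As $\tau'$ ranges over $(0,\tau]$, its solutions include the right half of the circle $|\lambda|=1/\gamma$ and the interval $[2/\tau,1/\gamma]$. By Case 1 and the maximum principle, the region

$$\{\lambda:\operatorname{Re}\lambda\ge0,\ |\lambda|\ge1/\gamma\} \tag{9}$$

is controlled. Hence so is $[2/\tau,\infty)$.

Now let $\lambda=\delta+i\eta$ with $\delta=4/\tau$, $\eta^2\ge16/(\tau q)$ and $|\lambda|\le1/\gamma$. Choose

$$\mu=0,\qquad\gamma'=\frac\gamma2,\qquad
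\tau'=\frac{|1+\gamma'^2\lambda^2|^2}{2\delta},\qquad
s'=\frac{|\lambda|^2(1-\gamma'^2|\lambda|^2)}{2\delta}.$$

The right-hand side of (8) then equals $(\lambda+\bar\lambda)/(2\delta)=1$. The choice is admissible, because

$$\tau'\le\frac{25\tau}{128}\le\frac\tau4\le t(1+\gamma'^2),\qquad s'\ge\frac{3\tau\eta^2}{32}\ge\frac1q=s .$$

Together with (9), this shows that $\{4/\tau+i\eta:|\eta|\ge4/\psi(\tau)\}$ is controlled.

We now combine the cases. Choose the real ray $[1/u,\infty)$ with the largest $u$, and the vertical pair $\{\delta+i\eta:|\eta|\ge1/v\}$ with the largest $v$. In each case $0\le\delta\le1/v$. If Case 3 is unavailable, then $\gamma>\tau/2$. Thus we always have

$$v\ge\max\{\gamma,\psi(1/a),\psi(\tau)/4\}\ge\max\{\gamma,\psi(p)/8\},$$

$$\max\{u,v\}\ge\max\{q,\gamma,1/a,\tau/2\}\ge\max\{q,\gamma,p/3\}.$$

It follows that
$$\max\{K_+,K_-\}\le4\max\{u,v\},\qquad \min\{K_+,K_-\}\le\gamma+2\psi(p)\le17v.$$
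Since $N=N(\alpha)\ge2$ implies $\max\{K_+,K_-\}\ge1$, we obtain $N^2\le136\max\{u,v\}(1+v)$. Lemma 5 now gives

$$\sup_\Lambda|R|\ge e^{-94k/N}\qquad\text{for every }\varphi\in\mathcal P_k. \tag{10}$$

Let $\Theta$ be the infinite set of nonzero eigenvalues of $\mathcal X_1$ over all test problems. By (2) and (10), every $\varphi\in\mathcal P_k$ satisfies $|\varphi(\theta)|>e^{-95k/N}$ for some $\theta\in\Theta$. This is an open condition on $\varphi$.

Fix $k+1$ distinct points of $\Theta$. The polynomials in $\mathcal P_k$ bounded by 1 at these points form a compact set. After adding finitely many further points of $\Theta$, we therefore have $\max_j|\varphi(\theta_j)|\ge e^{-95k/N}$ for all $\varphi\in\mathcal P_k$. Lemma 6 completes the proof. ∎

**Remark 2.** If $a<\infty$ and $t>0$, Theorem 3 also holds with $D=0$, $B$ of full row rank and $C$ rank-deficient, where the stationary method is semi-convergent.

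To see this, start from a test problem with $t'<t$ and delete the first component of $y$ if $s'=0$. Append the columns $\epsilon I$ to $B$, a diagonal block $aI$ to $A$, and a zero row to $C$. For small $\epsilon>0$ the new problem belongs to the class. The nonzero eigenvalues of these problems approximate every point of $\Lambda$, which is all that the proof needs.

## 5. Choice of the parameter $\alpha$

If $t=0$, then $N(\alpha)\to1$ as $\alpha\to0$. For $t>0$, put

$$
\alpha_*=\min\{t,\sqrt{at},c\},\qquad\kappa=\frac ts,\qquad\omega=\frac t{\alpha_*},\qquad
N_*=\sqrt{\kappa+\omega(1+\sqrt\kappa)} .
$$

For the HSS preconditioner $a=\infty$, so $\alpha_*=\min\{t,c\}$.

**Theorem 4.** *Let $t>0$.*

*(i) We have $N(\alpha)\ge N_*$ for every $\alpha>0$, and $N(\alpha_*)\le\sqrt{10}\,N_*$.*

*(ii) Suppose that $N_*\ge2$, and let $k\ge1$. There is a single matrix in $\mathcal K(a,c,s,t)$ with the following property. For every $\alpha>0$, some consistent right-hand side makes APSS-GMRES with $\mathbf x^{(0)}=0$ satisfy $\|\mathbf r^{(k)}\|>e^{-100k/N_*}\|\mathbf r^{(0)}\|$.*

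*Proof.* (i) For every $\alpha$ we have $pq\ge\kappa$ and
$$1+p\ge\max\{1,2\sqrt{t/a},2t/c\}\ge\omega.$$
Hence $N(\alpha)^2\ge(1+p)(1+\sqrt{pq})+pq\ge N_*^2$.

At $\alpha=\alpha_*$ we have $p\le3\omega$, $\gamma\le1$ and $q=\kappa/\omega$. Therefore
$$N(\alpha_*)^2\le5\omega\big(2+\kappa/\omega+\sqrt{3\kappa}\big)\le10N_*^2 .$$

(ii) For each $\alpha_0>0$, Theorem 3 and part (i) give a problem satisfying the inequality at $\alpha_0$. Its $k$th residual is nonzero, so the vectors $\mathcal X_{\alpha_0}^j\mathbf r^{(0)}$, $1\le j\le k$, are linearly independent. The residual is then continuous in $\alpha$ near $\alpha_0$, and the inequality persists in a neighbourhood.

It remains to treat very large and very small $\alpha$. For distinct positive $\theta_0,\dots,\theta_k$ and $\varphi\in\mathcal P_k$, Lagrange interpolation gives

$$\max_j|\varphi(\theta_j)|\ge\Big(\sum_j\prod_{i\ne j}\frac{\theta_i}{|\theta_i-\theta_j|}\Big)^{-1}.$$

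The right-hand side is a continuous function of the ratios of the $\theta_j$. For $\theta_j$ proportional to $L^j$, it tends to 1 as $L\to\infty$. Fix $L>1$ so large that it exceeds $e^{-100k/N_*}$.

For large $\alpha$, use test problems with $e=0$ and $A=aL^j$. If $a=\infty$, use $t'=0$ and $s'=sL^j$ instead. Then $\mathcal X_\alpha$ has an eigenvalue asymptotic to $aL^j/\alpha$, respectively $sL^j/\alpha$.

For small $\alpha$, use $s'=0$, $c'=c$ and $t'=tL^{-j}$, with $A=a$ if $a<\infty$. After division by $\alpha$, equation (8) has a real root asymptotic to $\alpha L^j/t$. The corresponding eigenvalue of $\mathcal X_\alpha$ has the same asymptotics.

By Lemma 6, one matrix serves for all sufficiently large $\alpha$ and one for all sufficiently small $\alpha$. Finitely many of the earlier neighbourhoods cover the remaining compact interval. The direct sum of all these matrices has the required property. ∎

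Since $N_*$ is bounded exactly when $t/\min\{a,c,s\}$ is bounded, this ratio decides whether a family of classes admits a mesh-independent worst-case iteration count. For example, if $c$, $s$ and $t$ are of order one and $a$ is of order $h^2$ for a mesh size $h$, then $\alpha_*$ is of order $h$ and $N_*$ is of order $h^{-1/2}$.

The dependence on $a$ and $c$ can be removed by scaling two blocks of unknowns.

**Corollary 1.** *Let $\mathcal A\in\mathcal K(a,c,s,t)$ with $t>0$, and let $\mathcal D=\operatorname{diag}(\sqrt{t/a}\,I,\ I,\ (t/c)I)$. For the matrix $\mathcal D\mathcal A\mathcal D$ and $\alpha=t$, Theorems 1 and 2 hold with $N(\alpha)$ replaced by $4\sqrt{1+\kappa}$.*

*Proof.* The scaling changes neither $S$ nor $P$, and it replaces $c$ and a finite $a$ by $t$. Thus $\omega=1$, and Theorem 4(i) gives $N(t)^2\le10(1+\sqrt\kappa+\kappa)\le15(1+\kappa)$. ∎

Finally, the order $\sqrt\kappa$ cannot be improved by using other block shifts or by varying them between steps. Let $\mathfrak B_i$ be the matrix algebra generated by $\mathcal A_i$ and the three block projectors. It contains the inverse of each of its invertible elements, and hence all solves with $\mathcal A_i$ under blockwise scalar shifts. Put

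$$\mathcal V_0=\operatorname{span}\{\mathbf b\},\qquad\mathcal V_{j+1}=\operatorname{span}(\mathfrak B_2\mathfrak B_1\mathcal V_j).$$

Starting from zero, the $k$th iterate of flexible GMRES with any such APSS preconditioners lies in $\mathcal V_{2k}$. The proof below is the chain construction of Nesterov [19], split into two parts as in Woodworth and Srebro [20].

**Proposition 1.** *Let $\kappa>1$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is $c_0>0$, depending only on $a,c,s,t$, with the following property. For every $j\ge0$ there are $\mathcal A\in\mathcal K(a,c,s,t)$ and a consistent $\mathbf b\ne0$ such that*
$$\|\mathbf b-\mathcal A\mathbf x\|\ge c_0\varrho^{\,j}\|\mathbf b\|\qquad\text{for all }\mathbf x\in\mathcal V_j .$$

*Proof.* Let $l=2(j+1)$ and $m=2l$, and let $e_1,\dots,e_m$ be the coordinate vectors. Let $C$ have the rows $c(e_{2i-1}-e_{2i})^T/\sqrt2$. Then $\operatorname{null}(C)$ has the orthonormal basis $n_i=(e_{2i-1}+e_{2i})/\sqrt2$, $1\le i\le l$.

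Let $S$ be block diagonal, with first and last diagonal entries $\sqrt{st}$ and with the blocks

$$\frac12\begin{pmatrix}t+s&s-t\\s-t&t+s\end{pmatrix}$$

on the index pairs $\{2i,2i+1\}$, $1\le i<l$. Its spectrum lies in $[s,t]$. Take $A=aI$, $B=(aS)^{1/2}$ and $D=0$. If $a=\infty$, take $n=0$ and $D=S$. Let $\mathbf b=(0;n_1;0)$.

The middle component $y_*$ of the solution lies in $\operatorname{null}(C)$ and satisfies $PSy_*=n_1$, so $\|y_*\|\ge1/t$. In the basis $n_i$, the compression of $S$ is tridiagonal. Its off-diagonal entries are $(s-t)/4$. Its diagonal entries are $(s+t)/2$, except for the first and last, which are $(\sqrt s+\sqrt t)^2/4$. The vector $(\varrho^i)_i$ annihilates all rows except the first, so $y_*$ is a multiple of $\sum_i\varrho^in_i$.

An application of $\mathfrak B_2\mathfrak B_1$ advances the support along the chain by at most two indices of $y$. For $\mathbf x\in\mathcal V_j$, the component $y$ therefore vanishes beyond index $2(j+1)$. Summing the geometric tail gives
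$$\|y-y_*\|\ge\varrho^{\,j+1}\|y_*\|/\sqrt2 .$$

Let $\mathbf b-\mathcal A\mathbf x=(f';g';h')$. Then $C(y_*-y)=h'$ and $PS(y_*-y)=P(g'+BA^{-1}f')$, with $\|BA^{-1}\|\le\sqrt{t/a}$. Hence $\|y-y_*\|\le c_1\|\mathbf b-\mathcal A\mathbf x\|$, where $c_1$ depends only on $a,c,s,t$. This proves the claim. ∎

## 6. Conclusions

For consistent systems in $\mathcal K(a,c,s,t)$ and every $\alpha$ with $N(\alpha)\ge2$, the worst-case number of APSS-GMRES steps needed for a reduction $\varepsilon\le1/2$ has order $N(\alpha)\ln(1/\varepsilon)$. MINRES attains the same upper bound with short recurrences. For $t>0$, the parameter $\min\{t,\sqrt{at},c\}$ minimizes $N(\alpha)$ up to the factor $\sqrt{10}$. Block scaling reduces the order to $\sqrt{1+t/s}$, and for large $t/s$ no method built from the same two families of operations has a better order.

The constants 16 and 100 have not been optimized. The lower bounds are worst-case statements, so a particular discretization may converge faster. Inexact inner solves and nonsymmetric leading blocks are not covered.
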